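# Generalization of Graph Neural Networks under Model Mismatch Is Governed by the Observable Distance, in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) trained on samples of one manifold is often tested on data from another. The existing guarantees ask that the two manifolds differ by a near-identity deformation, or that their Laplacians be close in operator norm. Their constants depend on the dimension and on an eigengap. We instead say that two models have mismatch $\gamma$ if every bounded 1-Lipschitz feature of either is within $\gamma$, in a subexponential norm, of such a feature of the other. This is a version of Gromov's observable distance, and it allows different dimensions and topologies. Under a lower bound on the Bakry–Émery curvature, we prove that the mismatch adds $O(\gamma\log^9(1/\gamma))$ to the generalization gap. The constant does not depend on the dimension, diameter, injectivity radius or spectrum of either model. The power of $\gamma$ is optimal, and the curvature bound cannot be dropped. We also prove a converse: diffusion filters transfer between two such models if and only if the $L^1$ version of the mismatch is small.

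## 1 Introduction

GNNs on graphs sampled from a manifold approximate manifold neural networks (MNNs), which explains why they generalize to new samples of that manifold [2]. Wang, Cerviño and Ribeiro [1] asked what happens when the testing manifold is different. They consider bandlimited inputs and deformations whose displacement and Jacobian are within $\gamma$ of the identity. Their bound adds a term linear in $\gamma$, whose coefficient contains the square root of the dimension and an inverse eigengap.

They also put forward a broader principle, that the extra error should be proportional to the distance between the two models. Their candidate distance is the operator norm of the difference of the Laplacians. It is infinite even for two circles of different radii. This leaves open which distance makes the principle true, and whether high-dimensional models are really more fragile.

We answer both questions for models with curvature bounded below. Our contributions are the following.

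1. We prove that heat diffusion is Lipschitz in the observable mismatch, up to a logarithmic factor and with an absolute constant (Theorem 1).
2. We deduce node-level and graph-level generalization bounds whose mismatch term is independent of the dimension (Theorem 2, Corollary 1).
3. We show that small observable mismatch in $L^1$ is necessary and sufficient for diffusion filters to transfer (Theorem 3).
4. We show that the linear rate cannot be improved and that a curvature assumption is needed (Section 6).

The difficulty is that a Laplacian is infinitesimal, while the mismatch gives no information below the scale $\gamma$. We use the Hopf–Lax flow. It is built from distance functions, which can be carried to the other model, and its time-integrated Dirichlet energy depends only on function values. Running the flow leaves a remainder. We bound its effect by a small multiple of the error being estimated, and then absorb it. Localizing on level sets instead of balls keeps the dimension out of the argument.

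## 2 Related Works

### 2.1 Generalization and Stability of GNNs

In-distribution bounds for GNNs on manifold models appear in [2, 3]. The mismatch bound of [1] builds on the deformation analysis of [4]. Perturbations of the sample points are studied in [5, 6], with bounds that deteriorate as the kernel bandwidth shrinks. Koke et al. [7] derive transferability from closeness of diffusion operators. Theorem 1 gives a geometric criterion for closeness of diffusions on Lipschitz inputs.

### 2.2 Convergence of Manifold Models

Spectral continuity under measured Gromov–Hausdorff convergence is due to Fukaya [8] and to Cheeger and Colding [9]. Gigli, Mondino and Savaré [10] proved convergence of heat flows without a dimension bound. The observable distance was introduced by Gromov [11]. Funano and Shioya [12] and Ozawa and Yokota [13] showed that curvature bounds pass to limits in this distance, and [13] also proves convergence of Dirichlet energies. These are the closest predecessors of our results, and they are qualitative. Burago, Ivanov and Kurylev [14] obtain rates for averaging operators at a fixed scale, under volume growth conditions. We know of no earlier dimension-free rate for the heat flow itself.

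The link between the Hopf–Lax flow and the Dirichlet energy is well known [15, 16]. The propagation of Laplacian bounds along this flow is developed in [17].

## 3 Neural Networks on Manifolds

A *model* is a closed connected Riemannian manifold $\mathcal M$, with distance $d$, together with a probability measure $\mu=e^{-U}\mathrm{vol}$, where $U$ is smooth. Its Laplacian and energy are

$$\mathcal Lf=-\Delta f+\nabla U\cdot\nabla f,\qquad \mathcal E(f)=\int|\nabla f|^2\,d\mu .$$

The operator $-\frac1{2\rho}\mathrm{div}(\rho^2\nabla f)$ of [1] takes this form when the induced metric is multiplied by $2/\rho$. Distances and curvature always refer to the metric that defines $\mathcal L$.

An MNN with $L$ layers and diffusion times $t_k\ge0$ computes the features

$$f_l^i=\sigma\Big(\sum_{j,k}h^{ij}_{lk}\,e^{-t_k\mathcal L}f^j_{l-1}\Big),\qquad f_0=f. \tag{1}$$

The choice $t_k=k$ gives the filters of [1]. We write $\Phi(\mathbf H,\mathcal L,f)$ for the scalar output. The class $\mathcal H$ is any set of coefficients $\mathbf H$ satisfying

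$$\sum_{j,k}(1+2t_k)|h^{ij}_{lk}|\le A\quad\text{for all } l,i .$$

## 4 Geometric Graph Neural Networks

The training graph $\mathbf G$ has nodes $x_1,\dots,x_N$ sampled from $\mu$, and a Laplacian $\mathbf L$ built from their distances. The GNN is (1) with $\mathbf L$ in place of $\mathcal L$. For sampled inputs $\mathbf x$, sampled targets $\mathbf y$ and a loss $\ell$, its empirical risk is

$$R_{\mathbf G}(\mathbf H)=\frac1N\sum_{i=1}^N\ell\big([\Phi(\mathbf H,\mathbf L,\mathbf x)]_i,[\mathbf y]_i\big).$$

Our results hold for every realization of $\mathbf G$ and every choice of edge weights.

## 5 Generalization of GNNs under Model Mismatch

### 5.1 Observable Mismatch

Let $\mathcal M'$ be the testing model, whose objects carry a prime. Let $\pi$ be a coupling of $\mu$ and $\mu'$. Functions of $x\in\mathcal M$ or $y\in\mathcal M'$ are regarded as functions of $(x,y)$. All norms and inner products are taken with respect to $\pi$.

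Write $\mathcal F$ for the set of 1-Lipschitz functions $\mathcal M\to[-1,1]$.

**Definition 1.** The coupled models have *mismatch at most $\gamma$* if every $f\in\mathcal F$ has a *twin* $f'\in\mathcal F'$ with

$$\int e^{|f-f'|/\gamma}\,d\pi\le2,$$

and every $f'\in\mathcal F'$ likewise has a twin in $\mathcal F$. The *mean mismatch* $\gamma_1$ is the Hausdorff distance between $\mathcal F$ and $\mathcal F'$ in $L^1(\pi)$.

Jensen's inequality gives $\gamma_1\le\gamma$. The definition covers three different situations.

- **Deformation.** Suppose a bijection $\tau$ pushes $\mu$ to $\mu'$ and changes distances by a factor of at most $1+\epsilon$ in either direction. Then $f\circ\tau^{-1}/(1+\epsilon)$ is a twin of $f$, with $\gamma=2\epsilon$.
- **Transport.** Suppose both models embed isometrically in one metric space, with $\int e^{d(x,y)/\gamma}d\pi\le2$. Lipschitz extension then provides twins. So the mismatch is at most the corresponding Gromov–Wasserstein distance.
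- **High-dimensional noise.** Let $\mathcal M'$ be the product of $\mathcal M$ with an $n$-sphere of radius $\epsilon\sqrt n$, which adds noise of size $\epsilon$ per coordinate. Averaging over the sphere and Lévy's concentration inequality give $\gamma\le C\epsilon$ for all $n$. The Gromov–Hausdorff distance tends to infinity with $n$.

**Assumption 1** (Curvature). Both models satisfy $\mathrm{Ric}+\nabla^2U\ge-1$.

To compare the two diffusions, set

$$P_tf=e^{-t\mathcal L}\,\mathbb E_\pi[f\mid x],\qquad P'_tf=e^{-t\mathcal L'}\,\mathbb E_\pi[f\mid y].$$

Throughout the paper, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.** *Suppose Assumption 1 holds and the mismatch is at most $\gamma\in(0,1]$. Then for all $t>0$ and $f\in\mathcal F$,*

$$\|P_tf-P'_tf\|_2\le C(1+t)\,\gamma\log^9(e/\gamma).$$

*Proof.* See Appendix A.3.

**Remark 1.** If the curvature is at least $-K$ with $K\ge1$, rescaling the metrics gives the same bound with $\sqrt K(1+Kt)$ in place of $1+t$.

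### 5.2 Generalization on the Node Level

**Assumption 2** (Nonlinearity and loss). The function $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, and $\ell$ is 1-Lipschitz in each argument.

Let $f,f'$ be the inputs on the two models, and let $g,g'\in L^1(\pi)$ be the targets. The statistical risks are

$$R_{\mathcal M}(\mathbf H)=\int\ell(\Phi(\mathbf H,\mathcal L,f),g)\,d\pi,\qquad R_{\mathcal M'}(\mathbf H)=\int\ell(\Phi(\mathbf H,\mathcal L',f'),g')\,d\pi .$$

These are the usual risks when $g$ depends only on $x$ and $g'$ only on $y$. The generalization gaps without and with mismatch are

$$GA=\sup_{\mathcal H}|R_{\mathcal M}-R_{\mathbf G}|,\qquad GA'=\sup_{\mathcal H}|R_{\mathcal M'}-R_{\mathbf G}|.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the mismatch is at most $\gamma\in(0,1]$. Let the input features satisfy $f^j\in\mathcal F$ and $f'^j\in L^1(\mu')$. Then*

$$|GA'-GA|\le A^L\Big(CL\,\gamma\log^9(e/\gamma)+\max_j\|f^j-f'^j\|_1\Big)+\|g-g'\|_1 .$$

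*Proof.* See Appendix A.4.

**Remark 2.** Any in-distribution estimate can be inserted for $GA$. The dimension of the training manifold enters only there, and the dimension of the testing manifold does not enter at all. The bound is also uniform as $t_k\to0$. It therefore admits band-pass filters $e^{-t\mathcal L}-e^{-2t\mathcal L}$ at arbitrarily high frequencies.

### 5.3 Necessity of Small Observable Mismatch

Define

$$\mathsf D=\sup\big\{\|P_tf-P'_tf\|_1:\ 0<t\le1,\ f\in\mathcal F\cup\mathcal F'\big\}.$$

This is a worst-case testing risk. Take the linear network $P_t$, the absolute loss, the targets $g=g'=P_tf$ and the testing input $\mathbb E_\pi[f\mid y]$. The risk is zero on $\mathcal M$ and equals $\|P_tf-P_t'f\|_1$ on $\mathcal M'$. In $\mathsf D$, either model may serve for training.

**Theorem 3.** *Under Assumption 1,*

$$C^{-1}\gamma_1^{4}\le\mathsf D\le C\gamma_1^{1/7}.$$

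*Proof.* See Appendix A.5.

Thus, along any sequence of coupled models satisfying Assumption 1, of bounded or unbounded dimension, $\mathsf D\to0$ exactly when $\gamma_1\to0$.

### 5.4 Extension to Graph Classification

Suppose class $c\in\{1,\dots,n\}$ has a label $y_c$, a training model $\mathcal M_c$ and a testing model $\mathcal M'_c$. The network output is averaged over the nodes, or integrated over the model, before the loss is applied. The risks are sums over the classes.

**Corollary 1.** *If each pair $(\mathcal M_c,\mathcal M_c')$ satisfies the hypotheses of Theorem 2, then*

$$|GA'-GA|\le A^L\sum_{c=1}^n\Big(CL\,\gamma\log^9(e/\gamma)+\max_j\|f_c^j-f_c'^j\|_1\Big).$$

*Proof.* See Appendix A.4.

## 6 Examples

**The linear rate is optimal.** Couple the uniform circles of radii $1$ and $1+\epsilon$ by their angle $\vartheta$, where $\epsilon\le1/2$. The mismatch is at most $2\epsilon$. For $f=\cos\vartheta$ we have $P_1f=e^{-1}f$ and $P_1'f=e^{-1/(1+\epsilon)^2}f$. The network of Section 5.3 therefore has risk zero on one model and at least $\epsilon/C$ on the other.

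**A curvature bound is needed.** On the unit circle, let $\mu$ be uniform and let $\mu'=(1+\frac12\cos n\vartheta)\mu$. Coupling within each period gives mismatch at most $4\pi/n$. By one-dimensional periodic homogenization [18], the effective diffusivity is the harmonic mean of the density, which is $\sqrt3/2$. Hence $P_1'f\to e^{-\sqrt3/2}f\ne P_1f$, although the mismatch tends to zero.

## 7 Conclusion

Under a lower curvature bound, the observable distance determines whether diffusion filters transfer between manifold models. The cost of mismatch is at most linear up to a logarithmic factor, and it is independent of the dimension. We do not know whether the logarithm can be removed, and we do not claim that the exponents in Theorem 3 are sharp. The in-distribution term is not improved here.

## References

1. Z. Wang, J. Cerviño, A. Ribeiro. Generalization of graph neural networks is robust to model mismatch. arXiv:2408.13878.
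2. Z. Wang, J. Cerviño, A. Ribeiro. A manifold perspective on the statistical generalization of graph neural networks. arXiv:2406.05225.
3. N. Keriven, Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937.
4. Z. Wang, L. Ruiz, A. Ribeiro. Stability to deformations of manifold filters and manifold neural networks. *IEEE Trans. Signal Process.*, 2024.
5. C. F. Deberaldini Netto, J. Brown, L. Ruiz. On the robustness of geometric graph neural networks to manifold perturbations. arXiv:2612.35909.
6. D. Ageev, Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573.
7. C. Koke et al. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315.
8. K. Fukaya. Collapsing of Riemannian manifolds and eigenvalues of Laplace operator. *Invent. Math.*, 1987.
9. J. Cheeger, T. Colding. On the structure of spaces with Ricci curvature bounded below III. *J. Differential Geom.*, 2000.
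10. N. Gigli, A. Mondino, G. Savaré. Convergence of pointed non-compact metric measure spaces and stability of Ricci curvature bounds and heat flows. arXiv:1311.4907.
11. M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*, Chapter 3½. Birkhäuser, 1999.
12. K. Funano, T. Shioya. Concentration, Ricci curvature, and eigenvalues of Laplacian. *Geom. Funct. Anal.*, 2013.
13. R. Ozawa, T. Yokota. Stability of RCD condition under concentration topology. *Calc. Var. PDE*, 2019.
14. D. Burago, S. Ivanov, Y. Kurylev. Spectral stability of metric-measure Laplacians. arXiv:1506.06781.
15. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
16. L. Ambrosio, N. Gigli, G. Savaré. Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below. *Invent. Math.*, 2014.
17. A. Mondino, D. Semola. Weak Laplacian bounds and minimal boundaries in non-smooth spaces with Ricci curvature lower bounds. *Mem. Amer. Math. Soc.*, 2025.
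18. V. Jikov, S. Kozlov, O. Oleinik. *Homogenization of Differential Operators and Integral Functionals*. Springer, 1994.
19. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
20. T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
21. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

## Appendix A: Proofs

The hypotheses are symmetric in the two models, so every statement below also holds with their roles exchanged.

### A.1 Preliminaries

Define the resolvent and its error by

$$G_a=\int_0^\infty e^{-c}P_{ac}\,dc=(1+a\mathcal L)^{-1}\mathbb E_\pi[\,\cdot\mid x],\qquad E_a=G_a-G'_a .$$

The operators $P_t$ and $G_a$ are self-adjoint on $L^2(\pi)$ and preserve positivity and constants. They contract every $L^p(\pi)$.

**Lemma 1.** *Under Assumption 1, the following hold for functions on $\mathcal M$.*

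(a) $|\nabla P_tf|\le e^tP_t|\nabla f|$. *For $a\le1/2$, we have $|\nabla G_af|\le2G_{2a}|\nabla f|$ and $|G_af|\le 2G_{2a}|f|$.*

(b) $(1-e^{-2t})|\nabla P_tf|^2\le P_t(f^2)-(P_tf)^2\le(e^{2t}-1)P_t|\nabla f|^2$.

(c) *If $1\le p\le e^{q+1}$, $q\ge3$ and $t\le1$, then $|\nabla\log P_tp|\le2\sqrt{q/t}$.*

(d) *Let $V$ be $P_a$ or $G_a$. If $f$ is 1-Lipschitz, then $\int e^{|f-Vf|/(2\sqrt a)}d\mu\le3$. If two sets $B_1,B_2$ are at distance at least $r$, then $\langle V1_{B_1},1_{B_2}\rangle\le3e^{-r/(2\sqrt a)}$.*

*Proof.* The first bound in (a), and (b), are the Bakry–Émery inequalities [19, Chapters 3–4]. The rest of (a) follows from $e^{-c+ac}\le e^{-c/2}$. Part (c) follows from the reverse logarithmic Sobolev inequality [19, Section 5.5],

$$\tfrac12(1-e^{-2t})\frac{|\nabla P_tp|^2}{P_tp}\le P_t(p\log p)-P_tp\log P_tp,$$

whose right side is at most $(q+1)P_tp$.

For (d), let $X_t$ be the stationary diffusion, and take $f$ smooth by approximation. As in [20], $f(X_t)-f(X_0)$ is half the difference of a forward and a backward martingale, each with quadratic variation at most $2t$. Cauchy–Schwarz gives $\mathbb Ee^{\alpha(f(X_t)-f(X_0))}\le e^{\alpha^2t}$.

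Take $\alpha=\pm1/(2\sqrt a)$, and let $t$ equal $a$ or an independent exponential time of mean $a$. In both cases $\mathbb Ee^{|f(X_t)-f(X_0)|/(2\sqrt a)}\le3$. Jensen's inequality gives the first claim. Markov's inequality with $f=d(\cdot,B_1)$ gives the second. ∎

Parts (a) and (b) imply

$$P_t\mathcal F\subset\min(1+2t,2)\,\mathcal F,\qquad G_a\mathcal F\subset2\mathcal F\quad(a\le1/2). \tag{2}$$

Put $\mathcal N(w)=a\mathcal E(w)+\|w\|_2^2$. For $\tilde u\in H^1(\mathcal M)$, completing the square gives

$$a\mathcal E(\tilde u)+\|\tilde u-f\|_2^2=\|f\|_2^2-\langle G_af,f\rangle+\mathcal N(\tilde u-G_af).$$

Subtracting this from the same identity for $\tilde v\in H^1(\mathcal M')$ yields

$$\begin{aligned}\langle E_af,f\rangle={}&a\big[\mathcal E'(\tilde v)-\mathcal E(\tilde u)\big]+\big[\|\tilde v-f\|_2^2-\|\tilde u-f\|_2^2\big]\\&+\big[\mathcal N(\tilde u-G_af)-\mathcal N'(\tilde v-G_a'f)\big].\end{aligned}\tag{3}$$

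### A.2 The Hopf–Lax Flow

For $u\in C^2(\mathcal M)$, set $u_0=u$ and

$$u_t(x)=\min_{x'}\Big\{u(x')+\frac{d(x,x')^2}{2t}\Big\}.$$

We use the following standard facts [15, Chapters 10, 14 and 22].

- The function $u_t(x)$ is Lipschitz in $(t,x)$, and $\partial_tu_t=-\frac12|\nabla u_t|^2$ almost everywhere.
- For $t>0$, the function $u_t$ is semiconcave and $\mathrm{Lip}(u_t)\le\mathrm{Lip}(u)$.
- The minimizer, denoted $x_t$, is unique for almost every $x$, and $d(x,x_t)=t|\nabla u(x_t)|$.

In particular,

$$\int_0^T\mathcal E(u_t)\,dt=2\int(u_0-u_T)\,d\mu. \tag{4}$$

**Lemma 2.** *Under Assumption 1, $\mathcal Lu_t$ is a signed measure and*

$$-\mathcal Lu_t\le(-\mathcal Lu+t|\nabla u|^2)(x_t)\,\mu .$$

*Moreover, for every Borel function $\Theta\ge0$,*

$$\int\Theta(x_t)\,d\mu(x)\le\exp\big(t\|\mathcal Lu\|_\infty+t^2\|\nabla u\|_\infty^2\big)\int\Theta\,d\mu. \tag{5}$$

*Proof.* Let $c:[0,1]\to\mathcal M$ be a minimizing geodesic from $x_t$ to $x$, so that $\dot c(0)=t\nabla u(x_t)$. Extend $\xi\in T_x\mathcal M$ to a parallel field along $c$, and put $c_\xi(s)=\exp_{c(s)}\xi(s)$. The function

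$$\varphi(\exp_x\xi)=u(c_\xi(0))+\frac1{2t}\int_0^1|\dot c_\xi|^2ds$$

touches $u_t$ from above at $x$. The first and second variation formulas give $\nabla\varphi(x)=\dot c(1)/t$ and

$$-\mathcal L\varphi(x)=-\mathcal Lu(x_t)-\frac1t\int_0^1(\mathrm{Ric}+\nabla^2U)(\dot c,\dot c)\,ds .$$

By semiconcavity, the singular part of $-\mathcal Lu_t$ is nonpositive, and its density is computed from the Alexandrov Hessian. This proves the first claim.

For (5), it suffices to take $\Theta$ smooth. Let $u_t^\epsilon$ be the flow of $u+\epsilon\Theta$, and let $z_t=u^\epsilon_t-u_t\ge0$. By the first claim,

$$\frac d{dt}\int z_t\,d\mu=-\frac12\int\nabla z_t\cdot\nabla(u_t^\epsilon+u_t)\,d\mu\le\big(\|\mathcal Lu\|_\infty+t\|\nabla u\|^2_\infty+O(\epsilon)\big)\int z_t\,d\mu .$$

Also $z_t(x)\ge\epsilon\Theta(x_t^\epsilon)$, and the perturbed minimizer $x_t^\epsilon$ tends to $x_t$ wherever $x_t$ is unique. Grönwall's inequality and Fatou's lemma give (5). ∎

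We apply this to $u=G_af$ with $f\in\mathcal F$ and $a\le1/2$. Then $u$ is 2-Lipschitz and $\mathcal Lu=(f-u)/a$ is $3/a$-Lipschitz, so $u\in C^2$. The remainder $w_t=u_t-u$ belongs to $4\mathcal F$ and satisfies

$$0\le-w_t\le2t|\nabla u(x_t)|,\qquad-\mathcal Lw_t\le\frac{4t}a|\nabla u(x_t)|\,\mu. \tag{6}$$

The next lemma carries the flow to the other model using finitely many Lipschitz features.

**Lemma 3.** *Let $u\in C^2(\mathcal M)$ be 2-Lipschitz with $|u|\le1$, and let $0<h\le1$. There are at most $4/h$ functions $\phi_j\in\mathcal F$ with the following property. For any choice of $\phi_j'\in\mathcal F'$, there is a Lipschitz function $u'_t(y)$ on $[0,1]\times\mathcal M'$ such that $|u'_t|\le6$ and*

$$\partial_tu'_t\le-\tfrac12|\nabla u'_t|^2\ \text{a.e.},\qquad|u'_t-u_t|\le\zeta:=h+2\max_j|\phi_j-\phi_j'| .$$

*Proof.* For integers $j$ with $\min u\le jh\le\max u+h$, define $\phi_j$ by

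$$1+\phi_j=\min\big(2,d(\cdot,\{u\le jh\})\big).$$

Let $c_t(\rho)=\rho^2/(2t)$ for $0\le\rho<2t$, and $c_t(\rho)=2\rho-2t$ for $\rho\ge2t$. This function is nondecreasing and 2-Lipschitz in $\rho$, and $\partial_tc_t=-\frac12(\partial_\rho c_t)^2$. We claim that

$$u_t\le\min_j\{jh+c_t(1+\phi_j)\}\le u_t+h .$$

For the upper bound, choose $jh\in[u(x_t),u(x_t)+h)$.

For the lower bound, let $\rho=1+\phi_j(x)$. If $\rho=2$, then $jh+c_t(\rho)\ge1\ge u_t$. Otherwise, move from $x$ a distance $\min(\rho,2t)$ toward a nearest point of $\{u\le jh\}$. Using the resulting point in the definition of $u_t$ gives $u_t(x)\le jh+c_t(\rho)$.

Now set $u_t'=\min_j\{jh+c_t(1+\phi'_j)\}$. Each term satisfies the differential inequality because $|\nabla\phi_j'|\le1$, and hence so does their finite minimum. The other two properties follow from the claim and the Lipschitz bound on $c_t$. ∎

### A.3 Proof of Theorem 1

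The left side of the theorem is at most 2, so we may assume that $\gamma$ is smaller than any fixed absolute constant. For $q\ge\log(1/\gamma)\ge100$, define the norm

$$\|z\|_{(q)}=\sup\{\langle z,p\rangle:\ \|p\|_1\le1,\ \|p\|_\infty\le e^q\}.$$

The operators $P_t,G_a,P_t',G_a'$ contract it. Splitting $|z|$ at the level $\lambda(q+\log B)$ shows that

$$\int e^{|z|/\lambda}d\pi\le B\quad\Longrightarrow\quad\|z\|_{(q)}\le\lambda(q+\log B+1). \tag{7}$$

The quantity to estimate is

$$\delta(q)=\sup\{\|E_af\|_{(q)}:\ 0<a\le1/2,\ f\in\mathcal F\cup\mathcal F'\}\le2 .$$

We first show that a function with small Laplacian cannot lose much energy when carried to the other model.

**Lemma 4.** *Let $a\le1/2$ and $w\in4\mathcal F$. Suppose $\mathcal Lw$ is a measure and $\|w\|_1+a|\mathcal Lw|(\mathcal M)\le S$, where $S\ge e^{-20q}$. Then for every $w'\in H^1(\mathcal M')$,*

$$\mathcal N(w)-\mathcal N'(w')\le CqS\eta,\qquad\eta=\gamma+\delta(100q)+\|w-w'\|_{(100q)} .$$

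*Proof.* Put $\alpha_c=(w-G_cw)/c$ and $\alpha'_c=(w'-G'_cw')/c$. The spectral theorem gives

$$\mathcal N(w)=a\int_0^a\|\alpha_c\|_2^2\,dc+\langle w,(2-G_a)w\rangle,$$

and likewise for $w'$. Since $\alpha_c=G_c\mathcal Lw$, we have $\|\alpha_c\|_1\le S/a$. Also $\|\alpha_c\|_\infty\le8/c$, and Lemma 1(d) gives $\|\alpha_c\|_4\le C/\sqrt c$.

Let $c_0=\min(a,\gamma^3S)$. The inequality $\|\alpha\|_2^2\le\|\alpha\|_1^{2/3}\|\alpha\|_4^{4/3}$ gives

$$a\int_0^{c_0}\|\alpha_c\|_2^2\,dc\le C\gamma S.$$

For $c_0<c\le a$, we have $\|\alpha_c\|_\infty\le e^{100q}S/a$ and

$$c(\alpha_c-\alpha_c')=(1-G_c')(w-w')-E_cw .$$

Therefore

$$\|\alpha_c\|_2^2-\|\alpha'_c\|_2^2\le2\langle\alpha_c,\alpha_c-\alpha_c'\rangle\le\frac{2S}a\|\alpha_c-\alpha_c'\|_{(100q)}\le\frac{CS\eta}{ac}.$$

Since $\log(a/c_0)\le23q$, this range contributes at most $CqS\eta$.

Finally, $2-G_a'$ is positive semidefinite, so

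$$\langle w,(2-G_a)w\rangle-\langle w',(2-G'_a)w'\rangle\le\big\langle w,\ 2(2-G_a')(w-w')-E_aw\big\rangle .$$

This is at most $CS\eta$, because $\|w\|_1\le S$ and $\|w\|_\infty\le e^{100q}S$. ∎

For the next two lemmas, fix $e^{-q}\le s\le1$ and $\gamma q^2\le r\le1/(2q)$, and set

$$a=\Big(\frac r{100q}\Big)^2,\qquad b=4qr^2,\qquad\beta=\frac{\gamma q}s+\frac{s\,\delta(100q)}q. \tag{8}$$

**Lemma 5.** *Let $f\in\mathcal F$ with $|f|\le r$. Suppose the $r$-neighborhood of its support $\Sigma$ has measure at most $m$, where $m\ge e^{-10q}$. Then*

$$\langle E_af,f\rangle\le C\beta rm.$$

*Proof.* Let $u=G_af$ and $T=sa/r\le r$, and consider times $t\le T$. Since $\|\mathcal Lu\|_\infty\le2r/a$, the factor in (5) is at most $e^6$.

*Localization.* Put $p=G_{2a}1_\Sigma$, so that $0\le p\le1$ and $\|p\|_1\le m$. Lemma 1(a) gives $|u|\le2rp$ and $|\nabla u|\le2p$. Hence $|u_t(x)|\le4rp(x_t)$.

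By Lemma 1(d), the integral of $p$ outside the $r$-neighborhood of $\Sigma$ is at most $3e^{-35q}$. Thus $\mu(p>\gamma)\le2m$. Now use (5), (6) and the fact that $\mathcal Lw_t$ has total mass zero. They give

$$\mu(|u_t|>\gamma)\le Cm,\qquad\|u_t\|_1\le Crm,\qquad\|w_t\|_1+a|\mathcal Lw_t|(\mathcal M)\le CTm. \tag{9}$$

*The competitor.* Apply Lemma 3 with $h=\gamma$, taking $\phi_j'$ to be a twin of $\phi_j$. Then

$$\int\exp\big(\max_j|\phi_j-\phi'_j|/\gamma\big)\,d\pi\le8/\gamma.$$

So $\|\zeta\|_{(100q)}\le C\gamma q$ by (7). With $\theta=100\gamma q$, the set $\{\zeta>\theta/2\}$ has measure at most $8e^{-23q}\le\theta rm$.

Let $\Lambda(z)=\mathrm{sign}(z)(|z|-\theta)_+$ and $v_t=\Lambda(u'_t)$. Everywhere, $|v_t|\le6$ and $|v_t-u_t|\le\theta+\zeta$. On $\{\zeta\le\theta/2\}$ we also have

$$|v_t|\le|u_t|,\qquad|v_t-\Lambda(u_t)|\le\theta\,1_{\{|u_t|>\gamma\}} .$$

Together with (9), these bounds give

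$$\|v_t-\Lambda(u_t)\|_1\le C\theta m,\qquad\|v_t-f\|_2^2-\|u_t-f\|_2^2\le C\theta rm. \tag{10}$$

Since $\Lambda'\in\{0,1\}$, we have $|\nabla v_t|^2\le-2\partial_tv_t$ almost everywhere. Also $\Lambda(u_0)-\Lambda(u_T)\le u_0-u_T$. By (4) and (10),

$$\int_0^T\mathcal E'(v_t)\,dt\le2\int(v_0-v_T)\,d\pi\le\int_0^T\mathcal E(u_t)\,dt+C\theta m. \tag{11}$$

*The remainder.* Put $w'_t=v_t-G_a'f$. Then $w_t-w_t'=u_t-v_t-E_af$, so

$$\|w_t-w'_t\|_{(100q)}\le C\gamma q+\delta(100q).$$

Lemma 4 applies with $S=CTm\ge e^{-13q}$. Use (3) with $(\tilde u,\tilde v)=(u_t,v_t)$ and average over $t\in[0,T]$. By (10), (11) and Lemma 4,

$$\langle E_af,f\rangle\le C\theta m\Big(\frac aT+r\Big)+CqTm\big(\gamma q+\delta(100q)\big).$$

Since $a/T=r/s$ and $qT\le sr/q$, this is at most $C\beta rm$. ∎

**Lemma 6.** *For every $f\in\mathcal F$, we have $\|P_b'E_af\|_{(q)}\le C\beta$.*

*Proof.* Split the test function into its positive and negative parts, and note that $\langle E_af,1\rangle=0$. It then suffices to bound $|\langle E_af,p\rangle|$ for

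$$p=P_b'(1+p_0),\qquad0\le p_0\le e^q,\qquad\|p_0\|_1\le1 .$$

By Lemma 1(c), $\psi'=r\log p$ belongs to $\mathcal F'$. Take twins $\psi$ of $\psi'$ and $f'$ of $f$. Define

$$Z=(f,\psi)/r,\qquad Z'=(f',\psi')/r.$$

Both maps are $1/r$-Lipschitz into $\mathbb R^2$ with the maximum norm. Outside an exceptional set of measure at most $4e^{-30q}$, we have $|Z-Z'|\le30\gamma q/r\le1$.

*Decomposition.* Let

$$H_1(z)=z_1\min\big(1,(4-|z|)_+\big),\qquad H_2(z)=e^{z_2}(1-|z_1|)_+(1-|z_2|)_+ .$$

Then $p=\sum_ne^{n_2}H_2(Z'-n)$. The sum runs over at most $e^{2q}$ indices $n\in\mathbb Z^2$, all with $n_2\le q+2$. For these indices put $m_n=\pi(|Z'-n|\le6)+e^{-10q}$. Bounded overlap and $\|p\|_1\le2$ give

$$\sum_ne^{n_2}m_n\le C. \tag{12}$$

*Near terms.* Let $H:\mathbb R^2\to[-1,1]$ be 1-Lipschitz and supported in $\{|z|\le4\}$. Lemma 5 applies to $rH(Z-n)$ with $m=m_n$. With the models exchanged, which reverses the sign of $E_a$, it also applies to $rH(Z'-n)$. Moreover,

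$$\|H(Z-n)-H(Z'-n)\|_1\le C\gamma qm_n/r\le C\beta m_n/r. \tag{13}$$

The operator $E_a$ is self-adjoint and has norm at most 2 on $L^\infty$. So the two one-sided bounds and (13) give

$$|\langle E_aH(Z-n),H(Z-n)\rangle|\le C\beta m_n/r .$$

Polarize with fixed small multiples of $H_1\pm H_2$, and use (13) once more. This gives

$$|\langle E_aH_1(Z-n),H_2(Z'-n)\rangle|\le C\beta m_n/r. \tag{14}$$

*Far terms.* The function $\rho_n=f/r-n_1-H_1(Z-n)$ is bounded by $C/r$ and vanishes where $|Z-n|\le3$. Discarding the exceptional set, we bound $|\langle E_a\rho_n,H_2(Z'-n)\rangle|$ by

$$\frac Cr\Big(\langle G_a1_{|Z-n|>3},1_{|Z-n|\le2}\rangle+\langle G'_a1_{|Z'-n|>2},1_{|Z'-n|\le1}\rangle+e^{-30q}\Big).$$

Each pair of sets is at distance at least $r$. By Lemma 1(d), the expression is at most $Ce^{-30q}/r\le C\beta m_n/r$.

Since $E_a1=0$, adding (14) gives $|\langle E_af,H_2(Z'-n)\rangle|\le C\beta m_n$. Summing with (12) proves the lemma. ∎

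**Summing over scales.** We claim that, for an absolute constant $C_0\ge1$,

$$\delta(q)\le C_0\Big(\frac{\gamma q^5}s+sq^3\delta(100q)\Big). \tag{15}$$

Fix $t\le1/2$ and $f\in\mathcal F$, with twin $f'$. Put $z=E_tf$ and $r_0=\min(1/(2q),100q\sqrt t)$. By symmetry, it suffices to bound $\|z\|_{(q)}$ by the right side of (15).

Suppose first that $r_0<\gamma q^2$. Then either $\gamma q^3>1/2$, and the bound is trivial, or $\sqrt t\le\gamma q$. In the second case write

$$z=(G_tf-f)+(f'-G_t'f')+(1-G_t')(f-f').$$

Lemma 1(d) and (7) give $\|z\|_{(q)}\le C\gamma q^2$.

Otherwise, take $r\in[\gamma q^2,r_0]$ and define $a,b$ by (8), so that $a\le t$. Let

$$W=\frac at+\Big(1-\frac at\Big)G_t,$$

and define $W'$ in the same way from $G_t'$. The resolvent identity says that $G_aW=G_t$ and $W'G_a'=G_t'$. It follows that $W'E_aW=\frac atE_t$, that is,

$$z=\Big(1+\Big(\frac ta-1\Big)G_t'\Big)E_aWf,\qquad Wf\in2\mathcal F .$$

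The operator

$$(1-P'_{3b})G'_t=\frac1t\int_0^{3b}P_c'(1-G_t')\,dc$$

has norm at most $6b/t$ for $\|\cdot\|_{(q)}$. Lemma 6 therefore gives

$$\|P_b'z\|_{(q)}\le C\beta\,\frac ta,\qquad\|(P'_b-P'_{4b})z\|_{(q)}\le C\beta\Big(1+\frac ba\Big)\le Cq^3\beta .$$

Use the first bound at $r_0$, where $t/a\le Cq^4$. Use the second at $r_j=2^{-j}r_0$ for $1\le j\le J$, where $J\le2q$ is the last index with $r_J\ge\gamma q^2$. With $b_J=4qr_J^2$, telescoping gives $\|P'_{b_J}z\|_{(q)}\le Cq^4\beta$.

By (2) and (7), $z$ is within $C\gamma q$ in $\|\cdot\|_{(q)}$ of a 4-Lipschitz function on $\mathcal M'$, namely twice a twin of $G_tf/2$, minus $G_t'f'$. Lemma 1(d) and (7) then give

$$\|z-P'_{b_J}z\|_{(q)}\le C\gamma q+Cq\sqrt{b_J}\le C\gamma q^4.$$

This proves (15).

**Absorption.** Choose $s=(2C_0100^8q^3)^{-1}$. For small $\gamma$, this is at least $e^{-q}$ for every $q\ge\log(1/\gamma)$. Then (15) becomes

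$$\frac{\delta(q)}{q^8}\le C\gamma+\frac12\,\frac{\delta(100q)}{(100q)^8}.$$

The supremum of the left side over $q\ge\log(1/\gamma)$ is finite, because $\delta\le2$. Hence $\delta(q)\le C\gamma q^8$.

The definition of the norm gives $\pi(|z|>\|z\|_{(q)})\le e^{-q}$. Taking $q=2\log(1/\gamma)$ and using $|E_af|\le2$, we obtain

$$\|E_af\|_2\le C\gamma\log^8(1/\gamma)\qquad(f\in\mathcal F,\ 0<a\le1/2).$$

The following lemma completes the proof of Theorem 1.

**Lemma 7.** *Under Assumption 1, suppose $\|E_af\|_2\le\epsilon\le e^{-10}$ for all $f\in\mathcal F$ and $0<a\le1/2$. Then for all $f\in\mathcal F$ and $t>0$,*

$$\|P_tf-P_t'f\|_2\le C(1+t)\,\epsilon\log(1/\epsilon).$$

*Proof.* First let $t\le1$. Put $\lambda=\log(1/\epsilon)$, $a=t/\lambda$ and

$$\Psi(z)=G_a^2P_zf-G_a'^2P'_zf.$$

For real $z>0$, differentiate $P'_{z-c}G_a'G_aP_cf$ in $c$, as in the Trotter–Kato theorem [21, Chapter IX]. This yields

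$$\Psi(z)=E_aG_aP_zf+P_z'G_a'E_af+\frac1a\int_0^zP'_{z-c}E_aP_cf\,dc .$$

By (2), $\|\Psi(z)\|_2\le C\lambda\epsilon$ for $0<z\le2t$.

The function $\Psi$ is holomorphic on $\mathrm{Re}\,z>0$, with $\|\Psi\|_2\le2$. Apply the two-constants theorem in the upper and lower halves of the disc $|z-t|<t/2$. From a point with $|z-t|\le a$, the circular arc has harmonic measure at most $C/\lambda$. At such points,

$$\|\Psi(z)\|_2\le C\lambda\epsilon\cdot\epsilon^{-C/\lambda}\le C\lambda\epsilon.$$

Since $P_tf-P_t'f=(1-a\partial_z)^2\Psi(t)$, Cauchy's estimates give the claim.

For $t>1$, let $n=\lceil t\rceil$ and $h=t/n$. Apply the first case and (2) to each term of

$$P_t-P'_t=\sum_{j=0}^{n-1}(P'_h)^{n-1-j}(P_h-P'_h)P_h^j.\qquad∎$$

### A.4 Proofs of Theorem 2 and Corollary 1

By (2) and induction, every feature of layer $l$ on $\mathcal M$ lies in $A^l\mathcal F$. Let $\epsilon_l=\max_i\|f_l^i-f_l'^i\|_1$. For $t>0$,

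$$P_tf^j_{l-1}-P_t'f'^j_{l-1}=(P_t-P_t')f^j_{l-1}+P_t'(f^j_{l-1}-f'^j_{l-1}).$$

A tap with $t=0$ contributes only $f^j_{l-1}-f'^j_{l-1}$. Theorem 1 therefore gives

$$\epsilon_l\le A\epsilon_{l-1}+CA^l\gamma\log^9(e/\gamma).$$

Hence $\epsilon_L\le A^L\big(\epsilon_0+CL\gamma\log^9(e/\gamma)\big)$.

Assumption 2 gives $|R_{\mathcal M'}-R_{\mathcal M}|\le\epsilon_L+\|g-g'\|_1$. Since $|GA'-GA|\le\sup_{\mathcal H}|R_{\mathcal M'}-R_{\mathcal M}|$, Theorem 2 follows. For the corollary, the two averaged outputs of each class differ by at most $\epsilon_L$, and the labels agree. ∎

### A.5 Proof of Theorem 3

In this section, twins are taken in $L^1$, at distance at most $\gamma_1\le1$. If $\gamma_1$ or $\mathsf D$ vanishes, replace it by a positive number and pass to the limit.

**Upper bound.** Let $f\in\mathcal F$, $a\le1/2$ and $u=G_af$. Apply Lemma 3 with $h=\gamma_1^{1/2}$ and with twins $\phi_j'$, so that $\|\zeta\|_1\le9h$.

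Let $T=\gamma_1^{1/6}$, and average (3) over $t\in[0,T]$ with $(\tilde u,\tilde v)=(u_t,u_t')$. By (4) and Lemma 3, the first two terms contribute at most $Ch/T$. By (6),

$$\mathcal N(w_t)=a\int(-w_t)\,d(-\mathcal Lw_t)+\|w_t\|_2^2\le CT^2 .$$

Dropping the term $-\mathcal N'$ gives $\langle E_af,f\rangle\le C\gamma_1^{1/3}$.

The same estimate for a twin of $f$, with the models exchanged, gives the matching lower bound. By polarization,

$$|\langle E_af_1,f_2\rangle|\le C\gamma_1^{1/3}\qquad(f_1,f_2\in\mathcal F).$$

By (2), $E_af$ is within $C\gamma_1$ in $L^1$ of an element of $4\mathcal F$. Hence $\|E_af\|_2^2\le C\gamma_1^{1/3}$. Lemma 7 and symmetry give $\mathsf D\le C\gamma_1^{1/7}$ when $\gamma_1$ is small. Otherwise the bound follows from $\mathsf D\le2$.

**Lower bound.** We may assume $\mathsf D\le1$. Let $f\in\mathcal F$, $t=\mathsf D^{1/2}$ and $v=P_t'f$. Then $|v|\le1$, and Lemma 1(d) gives $\|v-f\|_1\le C\mathsf D^{1/4}$.

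Since $f^2/2\in\mathcal F$, Lemma 1(b) on both models and Jensen's inequality give

$$(1-e^{-2t})|\nabla v|^2\le P_t'(f^2)-(P_t'f)^2\le e^{2t}-1+\varphi,$$

where $\varphi\ge0$ and $\|\varphi\|_1\le4\mathsf D$. Therefore

$$\int(|\nabla v|^2-1)_+\,d\mu'\le C\mathsf D^{1/2}. \tag{16}$$

It remains to approximate $v$ by a function that is 1-Lipschitz everywhere. We use the following consequence of Assumption 1 [15, Chapter 19]. Suppose an optimal plan for the cost $d^2$ has both marginals at most $\mu'$ and moves points by at most 2. Then all its displacement interpolants are at most $e^{1/2}\mu'$.

For $0<T\le3$, set

$$k(y,y')=v(y)-v(y')-\frac{d(y,y')^2}{2T}-\frac T2 .$$

Maximize $\int k_+$ over couplings of $\mu'$ with itself, and let $\Pi$ be the restriction of a maximizer to $\{k>0\}$. On this set $d(y,y')<2$. The plan $\Pi$ is optimal for $d^2$ between its marginals, since replacing it by a cheaper plan would increase $\int k_+$.

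Along a minimizing geodesic $c:[0,1]\to\mathcal M'$ joining $y'$ to $y$, Young's inequality gives

$$k(y,y')\le\frac T2\int_0^1(|\nabla v|^2-1)_+(c(s))\,ds .$$

By (16) and the interpolation bound, the maximum of $\int k_+$ is at most $C\mathsf D^{1/2}$.

Kantorovich duality now provides continuous functions $\alpha_T,\beta_T$ with

$$k_+(y,y')\le\alpha_T(y)+\beta_T(y'),\qquad\int(\alpha_T+\beta_T)\,d\mu'\le C\mathsf D^{1/2}.$$

After adding opposite constants, we may take both to be nonnegative.

Let $h=\mathsf D^{1/4}$, and let $\alpha,\beta$ be the sums of $\alpha_T,\beta_T$ over $T=h,2h,\dots,\lceil2/h\rceil h$. Then $\|\alpha+\beta\|_1\le Ch$. When $d(y,y')\le2$, choosing $T\in[d(y,y'),d(y,y')+h]$ gives

$$v(y)-v(y')\le d(y,y')+h+\alpha(y)+\beta(y').$$

When $d(y,y')>2$, this inequality is trivial. So the 1-Lipschitz function

$$f'(y)=\min_{y'}\{v(y')+\beta(y')+d(y,y')\}$$

satisfies $v-h-\alpha\le f'\le v+\beta$. After clipping to $[-1,1]$, it belongs to $\mathcal F'$ and $\|f-f'\|_1\le C\mathsf D^{1/4}$. Exchanging the models gives $\gamma_1\le C\mathsf D^{1/4}$. ∎
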